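# Stabilising Q-Learning in Random Competitive Networks: How Many Edges Must Be Cut?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical analyses of random competitive network games indicate that Q-Learning needs more exploration as agents acquire more neighbours. This suggests that convergence at low exploration rates requires a sparse network. We determine how far this restriction can be relaxed when the network is chosen after the payoffs are known.

We consider $N\to\infty$ agents with a fixed number of actions and Gaussian payoffs of fixed correlation $\Gamma\in(-1,0)$. With high probability, removing $O(\sqrt{N/\ln N})$ edges per agent from the complete network suffices to make Q-Learning converge to a unique equilibrium at every positive exploration rate. We prove a matching lower bound. For some $c>0$, with high probability, every equilibrium is unstable after any removal of at most $cN^{3/2}/\sqrt{\ln N}$ edges, at every positive exploration rate up to $c\sqrt N$. Almost every trajectory of the Q-Learning dynamics then fails to converge. At these rates, a designer who cannot see the payoffs must remove $N^{2-o(1)}$ edges.

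## 1 Introduction

Learning in competitive games often fails to reach an equilibrium. Q-Learning dynamics converge in zero-sum network games at any positive exploration rate (Leonardos, Piliouras, and Spendlove 2021). Under imperfect competition, however, cycles and chaos appear, and they become more common as players are added (Galla and Farmer 2013; Sanders, Farmer, and Galla 2018).

Hussain and Belardinelli (2024) proposed the interaction network as a remedy. They placed Gaussian games on the edges of an $N_0$-regular network and derived a stability boundary in the limit of many actions. Their unstable region grows with the degree $N_0$ and does not depend on the number of agents $N$. Their experiments with finitely many actions agree: a ring tolerates additional agents, whilst a complete network does not.

In that analysis the network is fixed before the payoffs are drawn. A designer who decides which agents interact may also know what they are playing for. We ask how much connectivity such a designer can keep.

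**Model and Contributions.** We use the payoff ensemble and learning dynamics of Hussain and Belardinelli. We fix the number of actions $n\ge2$ and the correlation $\Gamma\in(-1,0)$, and let $N$ grow. A game is drawn for every pair of agents, after which the designer removes edges.

For exploration rates $0<T\le c\sqrt N$, we show that with high probability the largest degree of a regular network on which the dynamics converge is
$$N_0=N-\Theta\big(\sqrt{N/\ln N}\big).$$
Our construction (Theorem 1) runs in polynomial time and gives global convergence for all $T>0$ on a single network. Our lower bound (Theorem 2) also covers irregular networks, lets the designer tune $T$, and excludes even local stability. Theorem 3 shows that without knowledge of the payoffs, removing $N^{2-\xi}$ edges is insufficient for any fixed $\xi>0$.

**Related Work.** The rigorous guarantees that followed Hussain and Belardinelli (2024) require, on dense networks, an exploration rate proportional to the degree or to the spectral radius (Hussain et al. 2024; Leonte et al. 2025). For the networks of Theorem 1 they ask for $T$ of order at least $N$.

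The complete network with two actions is the Sherrington–Kirkpatrick game (Garnier-Brun, Benzaquen, and Bouchaud 2024), in the version with random fields studied by Chan and Galla (2026). Using mean-field theory and simulation, the latter find persistently volatile learning for $\Gamma<0$ and low exploration. With no edges removed, Theorem 2 proves that such a non-convergent phase exists. We know of no earlier proof of this case.

Ben Arous, Fyodorov, and Khoruzhenko (2021) describe a phase without stable equilibria for isotropic Gaussian vector fields. We borrow the Kac–Rice strategy of counting stable equilibria. Their Jacobian is a shifted elliptic matrix with an explicit eigenvalue density. Ours has state-dependent column weights and adversarially placed zeros, and requires a different estimate.

Kempe, Yu, and Vorobeychik (2020) study the complexity of editing a network to induce equilibria in public goods games. Measuring a property of a random structure by the number of deletions needed to destroy it follows Sudakov and Vu (2008).

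## 2 Preliminaries

### Game Model

Each agent $k\in\{1,\dots,N\}$ plays a mixed strategy $x_k$ over $n$ actions. Each pair $\{k,l\}$ has payoff matrices $A^{kl},A^{lk}$. These are the blocks of an $Nn\times Nn$ matrix $A$ whose diagonal blocks vanish.

A network is specified by the set $F$ of edges *removed* from the complete network. Setting the corresponding blocks to zero gives $A_F$. The reward of action $i$ to agent $k$ is $r_{ki}=(A_Fx)_{ki}$.

**Definition 1.** A joint strategy $x$ is a *Quantal Response Equilibrium* (QRE) at exploration rate $T>0$ if $x_k=\operatorname{softmax}(r_k/T)$ for every $k$.

A QRE exists by Brouwer's theorem. We identify a pure profile $a$ with its indicator vector and write $a(k)$ for the action of agent $k$. Its regret on the complete network is
$$R_k(a)=\max_i(Aa)_{ki}-(Aa)_{k,a(k)}.$$

**Payoff Correlations.** The pairs $(A^{kl}_{ij},A^{lk}_{ji})$, for $k<l$, are independent centred Gaussian vectors with unit variances and correlation $\Gamma$.

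"With high probability" (whp) refers to $N\to\infty$ with $n$ and $\Gamma$ fixed, and we assume throughout that $N$ is large. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

### Learning Model

Q-Learning with step size $\alpha\in(0,1]$ updates $Q\leftarrow(1-\alpha)Q+\alpha A_Fx$ and plays $x_k=\operatorname{softmax}(Q_k/T)$. Its continuous-time model (Sato and Crutchfield 2003) is
$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}-\langle x_k,r_k\rangle+T\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$
Put $\tau=T/\sqrt N$. After rescaling time by $T$, the interior solutions of (QLD) are the images of the solutions of
$$\dot Q=-Q+N^{-1/2}A_F\,x(Q),\qquad x_k(Q)=\operatorname{softmax}(Q_k/\tau).\tag{1}$$

Let $\nu=N(n-1)$. Let $V$ be the $Nn\times\nu$ block-diagonal matrix whose blocks all equal one orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. Then $w=V^\top Q$ determines $x$ and $y=V^\top x$, and
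$$\dot w=-w+b_F+J_Fy,\qquad J_F=\frac{V^\top A_FV}{\sqrt N},\qquad b_F=\frac{V^\top A_F\mathbf 1}{n\sqrt N}.\tag{2}$$
The Jacobian of (2) is $-I+J_FD(x)/\tau$, where
$$D(x)=V^\top\operatorname{blockdiag}\big(\operatorname{diag}x_k-x_kx_k^\top\big)V.$$
For interior $x$ we have $0\prec D(x)\preceq I$ and $\operatorname{tr}D(x)=\sum_k(1-\|x_k\|^2)$.

**Definition 2.** A QRE $x$ is *unstable* if $J_FD(x)$ has an eigenvalue with real part greater than $\tau$.

## 3 Statistical Analysis of Edge Removal

We first construct a stable dense network, and then show that the number of edges it omits has the optimal order. This section outlines the arguments. The Appendix gives complete proofs.

### A Stable Dense Network

**Theorem 1.** *Fix $n\ge2$ and $\Gamma\in(-1,0]$. There are a constant $C$ and a randomised polynomial-time algorithm which, given the payoffs, whp returns an $N_0$-regular network with $N_0\ge N-C\sqrt{N/\ln N}$ and the following properties.*

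1. *For every $T>0$ there is a unique QRE $\bar x$.*
2. *Both (QLD) and Q-Learning with any $\alpha\in(0,1]$ converge to $\bar x$ exponentially from every interior initial condition.*
3. *There is a strict pure Nash equilibrium $a$ such that $\|\bar x-a\|\le4n\sqrt N\,e^{-\sqrt N/T}$ for every $T>0$.*

We begin with a pure profile in which every regret is $O(\sqrt N)$. Each agent has many edges whose only appreciable effect is to penalise its action in this profile by order $\sqrt{\ln N}$, whatever the opponent does. Removing $O(\sqrt{N/\ln N})$ of them gives that action a large margin. We then show that eventually few agents are undecided along any trajectory. Small groups of agents interact weakly, so the dynamics contract.

### Stability Analysis

**Theorem 2.** *Fix $n\ge2$ and $\Gamma\in(-1,0)$. There is $c>0$ such that whp the following holds simultaneously for all $F$ with $|F|\le cN^{3/2}/\sqrt{\ln N}$ and all $T\in(0,c\sqrt N]$. Every QRE is unstable, and the interior initial conditions from which (QLD) converges have Lebesgue measure zero.*

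**Theorem 3.** *Take $n,\Gamma,c$ as in Theorem 2 and fix $\xi>0$. If $F$ is independent of the payoffs and $|F|\le N^{2-\xi}$, then whp the same conclusion holds for this $F$ and all $T\in(0,c\sqrt N]$.*

Negative correlation forces every pure profile to have total regret of order $N^{3/2}$. Removing one edge changes this total by $O(\sqrt{\ln N})$. Within the budget of Theorem 2, therefore, a positive fraction of agents must mix substantially at every QRE.

The difficult step is to show that mixing causes instability. The designer can choose among roughly $\exp(N^{3/2})$ networks, so failure probabilities of order $e^{-CN}$ are not small enough. We prove the following estimate.

**Proposition 4.** *For $L\ge1$ and $\varepsilon\in(0,1]$ put $c_1=\varepsilon^2/(40L)$. Fix $\beta\in(0,1/100]$ and let $\nu$ be large in terms of $L,\varepsilon,\beta$. Consider real $\nu\times\nu$ matrices as follows.*

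- *$X_0$ is deterministic and skew-symmetric, with $\|X_0\|\le L$.*
- *$D$ is deterministic and symmetric, with $0\prec D\preceq I$ and $\operatorname{tr}D\ge\varepsilon\nu$.*
- *$X=X_0+G$, where $G$ has independent $\mathcal N(0,1/\nu)$ entries.*
- *$X^Z$ is $X$ with a fixed set $Z$ of at most $\nu^{2-40\beta}$ entries set to zero.*

*Then, with $\lambda_j$ the eigenvalues of $X^ZD$,*
$$\mathbb P\Big(\|X\|_{HS}\le L\sqrt\nu,\ \ \|X-X^Z\|_{HS}\le\nu^{\frac12-20\beta},\ \ \sum_j|\operatorname{Re}\lambda_j|\le c_1\nu\Big)\le e^{-\nu^{2-41\beta}}.$$

If the spectrum lies near the imaginary axis, then $X^Z-\mathrm i\omega D^{-1}$ must be extremely close to singular at many frequencies $\omega$. Approximate kernels at different frequencies are linearly independent. Each frequency therefore imposes new constraints on the Gaussian rows.

### Discussion

Theorems 1 and 2 show that local and global stability cost the same number of edges, up to a constant factor. Theorems 1 and 3 show that degree alone does not determine stability. Two regular networks of equal degree behave in opposite ways if only one of them is adapted to the payoffs. This is consistent with Hussain and Belardinelli (2024), whose networks are independent of the payoffs.

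The restriction $T=O(\sqrt N)$ is necessary. Once $T>\|A\|$, which is $O(\sqrt N)$ whp, equation (1) is contracting on the complete network. The restriction $\Gamma>-1$ is also necessary, since zero-sum games need no removals.

We make no lower-bound claim at $\Gamma=0$, and we do not determine whether the non-convergent trajectories are chaotic. The results are asymptotic, and the constants depend on $n$ and $\Gamma$.

## 4 Conclusion

In Gaussian competitive games with a fixed number of actions and $\Gamma\in(-1,0)$, stabilising the complete network at low exploration takes $\Theta(N^{3/2}/\sqrt{\ln N})$ edge removals. An informed designer can thus keep almost every interaction, whereas an uninformed one must remove $N^{2-o(1)}$ edges. The leading constant, and the cost when $n$ grows with $N$, remain open.

# Appendix

Section A proves Theorem 1. Section B shows that equilibria are mixed, Section C proves Proposition 4, and Section D deduces Theorems 2 and 3.

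## A Construction of the Network

For sets of agents $S,S'$, let $A_{S,S'}$ denote the corresponding block submatrix.

**Lemma 5.** *There is $L=L(n)\ge1$ such that whp every entry of $A$ has modulus at most $3\sqrt{\ln N}$, and*
$$\|A_{S,S'}\|\le L\delta^{1/3}\sqrt N\quad\text{for all }\delta>0\text{ and }|S|,|S'|\le\delta N.\tag{3}$$

*Proof.* The first claim is a union bound. For unit vectors $u,v$, the Gaussian $u^\top Av$ has variance at most 2. Take $1/4$-nets for all pairs of supports consisting of $s$ agents. This gives at most $(eN/s)^{2s}9^{2ns}$ pairs $(u,v)$, and each submatrix norm is at most twice the maximum over its net. Hence all these norms are $O(\sqrt{s\ln(eN/s)})$, except with probability $(eN/s)^{-s}$. These probabilities sum to $o(1)$, and $\sqrt{\delta\ln(e/\delta)}=O(\delta^{1/3})$ on $(0,1]$. ∎

### An Approximate Equilibrium

Randomly rounding a mixed equilibrium, as in Azrieli and Shmaya (2013), would lose a factor $\sqrt{\ln N}$. The next lemma avoids this loss.

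**Lemma 6.** *Under (3), a pure profile with $\max_kR_k(a)\le16L\sqrt N$ can be found in polynomial time.*

*Proof.* Start from any $a^0$. In round $t\ge1$, let $S_t$ consist of the agents with
$$R_k(a^{t-1})>16L(1-2^{-t})\sqrt N.$$
These agents switch to best responses against $a^{t-1}$, giving $a^t$. Put $\delta_t=|S_t|/N$.

For $k\in S_1$ we have $\|(Aa^0)_k\|>4L\sqrt N$. Since $\|Aa^0\|\le LN$, this gives $\delta_1\le1/16$.

For $k\in S_{t+1}$, the regret of action $a^t(k)$ is larger against $a^t$ than against $a^{t-1}$ by more than $8L2^{-t}\sqrt N$. So block $k$ of $A(a^t-a^{t-1})$ has norm above $4L2^{-t}\sqrt N$. The vector $a^t-a^{t-1}$ is supported on $S_t$ and has squared norm at most $2\delta_tN$. By (3),
$$\delta_{t+1}\le\tfrac18\,4^t\delta_t\max(\delta_t,\delta_{t+1})^{2/3}.$$
If $\delta_t\le8^{-t}$, then $4^t\delta_t\le\delta_t^{1/3}$. Thus $\delta_{t+1}\le\max(\delta_t,\delta_{t+1})/8$, which gives $\delta_{t+1}\le\delta_t/8$. By induction, $S_t$ is empty after $O(\ln N)$ rounds. ∎

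### A Criterion for Global Convergence

**Lemma 7.** *For $L\ge1$ and $\gamma>0$ there is $K=K(L,\gamma,n)$ with the following property. Suppose that a pure profile $a$, a vector $Q^*$ and a matrix $B$ satisfy:*

- *$N^{-1/2}A_Fx=Q^*+B(x-a)$ for all joint strategies $x$;*
- *$Q^*_{k,a(k)}-Q^*_{ki}\ge K$ for all $k$ and $i\ne a(k)$;*
- *$\|B_{S,S'}\|\le L\delta^\gamma$ for all $\delta>0$ and $|S|,|S'|\le\delta N$.*

*Then conclusions 1–3 of Theorem 1 hold.*

*Proof.* Take $K\ge20L$ and put $p=ne^{-K/(2\tau)}$. Call agent $k$ *loose* at $Q$ if $\|Q_k-Q^*_k\|>K/4$. Any other agent has $1-x_{k,a(k)}\le p$, and so $\|x_k-a_k\|\le2p$. A loose agent has $\|x_k-a_k\|\le2\le(8/K)\|Q_k-Q^*_k\|$. Therefore
$$\|x(Q)-a\|\le2p\sqrt N+(8/K)\|Q-Q^*\|.\tag{4}$$
It follows that $\|B(x-a)\|\le2Lp\sqrt N+\frac12\|Q-Q^*\|$. In both continuous and discrete time, every trajectory thus enters and remains in the ball
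$$\mathcal B=\{Q:\|Q-Q^*\|\le5Lp\sqrt N\}.$$
At any point of $\mathcal B$, at most $p^2N$ agents are loose.

Let $H(Q)\succeq0$ be the derivative of $x(Q)$. Its $k$th block has norm at most $(1-\|x_k\|^2)/\tau$. This is at most $1/\tau$ always, and at most $2p/\tau$ if $k$ is not loose. For $Q,Q'\in\mathcal B$, separating loose rows and columns from the others gives
$$\|H(Q)^{1/2}BH(Q')^{1/2}\|\le\frac L\tau\big(p^{2\gamma}+2\sqrt{2p}\big)\le\frac LK\Big(\frac{n^{2\gamma}}\gamma+8\sqrt{2n}\Big),$$
where we used $e^{-u}\le1/u$. Choose $K$ so that the last expression is at most $1/2$. This choice does not depend on $\tau$.

Define the seminorm $|v|_*=\sup_{Q\in\mathcal B}\|H(Q)^{1/2}v\|$. Integrating $H$ along a segment in $\mathcal B$ yields
$$|Bx(Q)-Bx(Q')|_*\le\tfrac12|Q-Q'|_*,\qquad\|x(Q)-x(Q')\|\le\tau^{-1/2}|Q-Q'|_*.$$
The seminorm distance between two trajectories in $\mathcal B$ therefore decays as $e^{-t/2}$ under (1), and by a factor $1-\alpha/2$ per discrete step. Every QRE gives a rest point, which must lie in $\mathcal B$. This proves conclusions 1 and 2.

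Finally, the margin makes $a$ a strict equilibrium, and (4) gives $\|\bar x-a\|\le4p\sqrt N$. ∎

### Proof of Theorem 1

Take $L$ from Lemma 5 and $a$ from Lemma 6. Set
$$\gamma=\frac1{16n^2},\qquad\theta=\sqrt{\gamma(1+\Gamma)\ln N},\qquad K=K(2L,\gamma,n),$$
$$m=\big\lceil(K+16L+1)\sqrt N/\theta\big\rceil,\qquad h=10nm.$$

*Candidate edges.* Let $E_i=e_i\mathbf 1^\top$ for $1\le i\le n$, and let $E_0=\mathbf 1\mathbf 1^\top$. Call $(k,l)$ an *arc of type $i$* if all entries of $A^{kl}+\theta E_i$ and of $A^{lk}$ have modulus at most $N^{-\gamma}$. An edge carries at most one arc.

Each of the $n^2$ Gaussian pairs on an edge meets its requirement with probability at least
$$(2\pi)^{-1}N^{-2\gamma}e^{-\theta^2/(1+\Gamma)}\ge N^{-4\gamma}.$$
Each type therefore has probability at least $N^{-1/4}$. Types $1,\dots,n$ share a common probability $p_1$. By Chernoff's bound, whp every agent has between $p_1N/2$ and $2p_1N$ outgoing arcs of each of these types, and likewise incoming arcs.

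Each agent $k$ selects $m$ outgoing arcs of type $a(k)$ uniformly at random. Given the payoffs, each resulting in-degree is a sum of independent indicators with mean at most $4nm$. So whp all in-degrees are at most $5nm$.

*Regularity.* We add arcs of type 0 so that all in-degrees and out-degrees equal $h$. The remaining out-demands $f$ and in-demands $g$ lie in $[h/2,h]$ and have equal totals. Let $e(S,S')$ count the type-0 arcs from $S$ to $S'$. By the max-flow min-cut theorem, the demands can be met unless some $S,S'$ satisfy
$$e(S,S')<f(S)-g(S'^c)=g(S')-f(S^c).$$
For such a pair, put $s=\min(|S|,|S'|)\ge1$. Then $e(S,S')<hs$. The larger set has a complement of size less than $2s$, and hence has size greater than $N/3$.

There are at most $(N+1)^{4s}$ pairs with these sizes. For each, $e(S,S')$ is a sum of independent indicators, one per edge, with mean at least $sN^{3/4}/4\ge2hs$. It falls below $hs$ with probability at most $\exp(-sN^{3/4}/32)$. So whp the demands can be met, and a flow computation finds the arcs.

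Let $F$ consist of the edges underlying all chosen arcs. The remaining network is regular of degree $N-1-2h$, and $h=O(\sqrt{N/\ln N})$.

*Convergence.* Since $E_ix_l$ does not depend on the strategy $x_l$,
$$A_Fx=(A-\Xi)x+\theta m\,a+\theta(h-m)\mathbf 1.$$
Here $\Xi$ is supported on the blocks of $F$, and its entries have modulus at most $N^{-\gamma}$. Thus $\|\Xi\|\le2hnN^{-\gamma}\le N^{1/2-\gamma}$.

Put $B=(A-\Xi)/\sqrt N$. Nonempty sets of size at most $\delta N$ require $\delta\ge1/N$, so $\|B_{S,S'}\|\le2L\delta^\gamma$. The margins of $Q^*=A_Fa/\sqrt N$ are at least
$$\theta m/\sqrt N-16L-4hN^{-\gamma-1/2}\ge K.$$
Lemma 7 completes the proof. ∎

## B Fixed Points Are Mixed

From now on $\Gamma\in(-1,0)$. The next lemma is a robust form of the first-moment count of fixed points in asymmetric spin glasses (Gutfreund, Reger, and Young 1988).

**Lemma 8.** *There is $\delta_0>0$ such that whp $\sum_kR_k(a)\ge\delta_0N^{3/2}$ for every pure profile $a$.*

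*Proof.* Fix $a$ and put $u_{ki}=(Aa)_{ki}/\sqrt{N-1}$. The variables with $i\ne a(k)$ are independent standard Gaussians, and are independent of the vector $u=(u_{k,a(k)})_k$. The covariance of $u$ has eigenvalue $1+\Gamma$ along $\mathbf 1$, and eigenvalue $\sigma_N^2=1-\Gamma/(N-1)$ on $\mathbf 1^\perp$.

Let $\bar u$ be the average coordinate of $u$, and let $\kappa=\frac12((1+\Gamma)^{-1}-1)>0$. For any $s>0$, the density of $u$ relative to $\mathcal N(0,\sigma_N^2I)$ is at most
$$Ce^{-\kappa N\bar u^2}\le Ce^{-sN\bar u+s^2N/(4\kappa)}.$$
By Markov's inequality, for any $\lambda>0$ the expected number of profiles violating the lemma is at most
$$C\Big[e^{2\lambda\delta_0+s^2/(4\kappa)}\;n\,\mathbb E\,e^{-\lambda(\max_ig_i-g_1)-sg_1}\Big]^N.$$
Here the $g_i$ are independent, $g_1\sim\mathcal N(0,\sigma_N^2)$, and $g_2,\dots,g_n$ are standard.

Let $M$ be the maximum of $n$ independent standard Gaussians, so that $\mathbb EM>0$. As $N\to\infty$ and then $\lambda\to\infty$, the factor $n\mathbb E(\cdots)$ tends to $\mathbb Ee^{-sM}=1-s\mathbb EM+O(s^2)$. Choose $s$ small, then $\lambda$ large, then $\delta_0$ small. The bracket is then at most a constant less than 1. ∎

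**Lemma 9.** *Assume the conclusions of Lemmas 5 and 8. Suppose that for every pure profile $a$,*
$$\sum_k\big\|((A-A_F)a)_k\big\|_\infty\le\delta_0N^{3/2}/4.\tag{5}$$
*Then every QRE $x$, at every $T>0$, has $\operatorname{tr}D(x)\ge\delta_0^2N/(16L^2)$.*

*Proof.* By convexity, (5) also holds with $x$ in place of $a$. Let $a(k)$ be the most likely action under $x_k$. At a QRE this action maximises $(A_Fx)_{ki}$. Hence
$$\delta_0N^{3/2}\le\sum_kR_k(a)\le2\sum_k\|(Aa-A_Fx)_k\|_\infty\le2LN\|a-x\|+\delta_0N^{3/2}/2.$$
So $\|a-x\|^2\ge\delta_0^2N/(16L^2)$. Finally, $\|x_k\|^2\le x_{k,a(k)}$ gives $\|a_k-x_k\|^2\le1-\|x_k\|^2$. ∎

## C The Spectral Estimate

We use the notation of Proposition 4, and put
$$Y(\omega)=X^Z-\mathrm i\omega D^{-1},\qquad\omega\in\mathbb R.$$
For a complex matrix $Y$ with singular values $s_1\le\dots\le s_\nu$, define
$$\Phi_\eta(Y)=\frac12\sum_j\ln(s_j^2+\eta^2),\qquad\Psi_\eta(Y)=\sum_j\frac{\eta^2}{s_j^2+\eta^2}=\eta\,\partial_\eta\Phi_\eta(Y).$$
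By the Hoffman–Wielandt inequality for singular values, both are $(\sqrt\nu/\eta)$-Lipschitz in $\|\cdot\|_{HS}$.

### Gaussian Smoothing

That Gaussian noise regularises the determinant is an idea of Śniady (2002). We use the Hamilton–Jacobi equation for $\Phi_\eta$ (Burda et al. 2014; Hall 2021), in the form of an inequality for finite real matrices.

**Lemma 10.** *For every deterministic complex $Y_0$, every $\eta>0$ and every $\kappa\ge0$,*
$$\mathbb E\Phi_\eta(Y_0+G)\ge\Phi_\kappa(Y_0)-\frac{\nu\kappa^2}2-\frac1{8\eta^2},\qquad\mathbb E\Psi_\eta(Y_0+G)\le\nu\sqrt\eta+\sqrt\nu.$$

*Proof.* Let $P=(YY^*+\eta^2)^{-1}$, $P'=(Y^*Y+\eta^2)^{-1}$ and $U=Y^*P$. Then $\|U\|\le1/(2\eta)$. Differentiating in the real part of $Y_{ij}$ gives
$$\partial_{ij}\Phi_\eta=\operatorname{Re}U_{ji},\qquad\partial_{ij}^2\Phi_\eta=\eta^2P_{ii}P'_{jj}-\operatorname{Re}(U_{ji}^2).$$
Summing over $i,j$,
$$\Delta\Phi_\eta\ge(\partial_\eta\Phi_\eta)^2-\nu/(4\eta^2).\tag{6}$$
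Set $f(t,\eta)=\mathbb E\Phi_\eta(Y_0+\sqrt t\,G)$. The heat equation and Jensen's inequality give
$$\partial_tf\ge\frac{(\partial_\eta f)^2}{2\nu}-\frac1{8\eta^2}\ge\kappa\,\partial_\eta f-\frac{\nu\kappa^2}2-\frac1{8\eta^2}.$$
Integrating along $t\mapsto(t,\eta+\kappa(1-t))$, and using $\Phi_{\eta+\kappa}\ge\Phi_\kappa$, proves the first claim.

Gaussian integration by parts gives $\mathbb E\Delta\Phi_\eta=\nu\,\mathbb E\sum_{ij}G_{ij}\partial_{ij}\Phi_\eta\le\nu^2/(2\eta)$. With (6), this yields $\mathbb E\Psi_\eta^2\le\nu^2\eta/2+\nu/4$. ∎

### Near-Singularity at Many Frequencies

**Lemma 11.** *Fix $W\ge1$. Let $1\le\ell\le\nu^{1-4\beta}$ and $\zeta=\exp(-\nu^{1-\beta}/\ell)$, and define*
$$\Omega=\{\omega\in[-W,W]:s_\ell(Y(\omega))\le\zeta\}.$$
*For large $\nu$, the probability that $\|X^Z\|\le\nu$ and $\Omega$ has measure at least $2/\nu$ is at most $\exp(-\nu^{2-4\beta})$.*

*Proof.* Put
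$$q=\lceil\nu^{1-2\beta}/\ell\rceil,\qquad t=\lceil\ell/2\rceil,\qquad\mu=\nu^{-13q}.$$
Uniformly in $\ell$, we have $\ln(1/\mu)=o(\ln(1/\zeta))$ and $qt\ge\nu^{1-2\beta}/2$. Call points of $[-W,W]$ *separated* if their pairwise distances are at least $\nu^{-11}$. Steps 1 and 2 are deterministic.

*Step 1: approximate kernels are independent.* Suppose that $\|X^Z\|\le\nu$ and that $\omega_1,\dots,\omega_q$ are separated. Let $U_j$ be $\nu\times t$ matrices with orthonormal columns and $\|Y(\omega_j)U_j\|\le\sqrt\zeta$. We claim that
$$\|[U_1\cdots U_q]\,v\|\ge\mu\|v\|\quad\text{for all }v\in\mathbb C^{qt}.\tag{7}$$

Let $M=DX^Z$, so that $\|(M-\mathrm i\omega_j)U_j\|\le\sqrt\zeta$. Consider the Lagrange polynomials
$$\pi_j(z)=\prod_{r\ne j}\frac{z-\mathrm i\omega_r}{\mathrm i\omega_j-\mathrm i\omega_r}.$$
Each factor has norm at most $\nu^{13}$ when evaluated at $M$ or at a node. Thus $\|\pi_j(M)\|\le\nu^{13(q-1)}$, and telescoping the product gives
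$$\|(\pi_j(M)-\pi_j(\mathrm i\omega_r))U_r\|\le\sqrt\zeta/\mu.$$
For a unit vector $v=(v_1,\dots,v_q)$, choose $j$ with $\|v_j\|\ge q^{-1/2}$. Then
$$\Big\|\pi_j(M)\sum_rU_rv_r\Big\|\ge q^{-1/2}-q\sqrt\zeta/\mu\ge1/\nu,$$
which proves (7). The same argument applies with $Y(\omega_j)^*$ in place of $Y(\omega_j)$.

*Step 2: one set of rows serves a whole interval.* Assume the event of the lemma. Call a row *heavy* if it contains more than $\nu^{1-20\beta}$ positions of $Z$, and *light* otherwise. There are at most $\nu^{1-20\beta}$ heavy rows. Let
$$H(\omega)=\zeta^2\big(Y(\omega)Y(\omega)^*+\zeta^2\big)^{-1},$$
and let $H_0(\omega)$ be its principal submatrix on the light rows. Call $\omega$ *good* if $H_0(\omega)$ has at least $t$ eigenvalues of size at least $\mu^3$.

Suppose $\omega\in\Omega$ is not good. Let $U$ hold the left singular vectors of $Y(\omega)$ for $s_1,\dots,s_\ell$, so that $H\succeq UU^*/2$. The light rows of $U$ then have fewer than $t$ singular values of size at least $\sqrt{2\mu^3}$. Since $\ell-t+1\ge t$, the range of $U$ contains an orthonormal $t$-frame whose light rows have operator norm at most $\sqrt{2\mu^3}$.

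If there were $q$ separated points of this kind, their concatenated frames would satisfy (7), by Step 1 for $Y^*$. The light rows of the concatenation would have norm at most $\sqrt{2q\mu^3}<\mu$. Its heavy rows would then have rank $qt$, which exceeds their number. So the points of $\Omega$ that are not good have measure at most $2q\nu^{-11}$, and the good points have measure at least $1/\nu$.

Now put $B(\omega)=H_0(H_0+\mu^3)^{-1}$. Then $0\preceq B\preceq I$ and $\mu^3B\preceq H_0$. At a good point, $B$ has $t$ eigenvalues of size at least $1/2$.

The entries of $H$ are ratios of polynomials in $\omega$ of degree at most $2\nu$, with a common real denominator. By Cramer's rule, the real and imaginary parts of the entries of $B$ are rational functions of degree at most $2\nu^2$. Each is bounded by 1 and, unless constant, takes any value at most $2\nu^2$ times. Each therefore has total variation at most $4\nu^2$. Hence $B$ has total variation at most $8\nu^4$ in operator norm.

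Split $[-W,W]$ into at most $\nu^8$ intervals, on each of which $B$ varies by at most $\nu^{-3}$. One of these, $\mathcal I$, has length at least $\nu^{-9}$ and contains a good point $\omega_0$. We have $B(\omega_0)\succeq OO^*/2$ for some $O$ with $t$ orthonormal columns.

Choose $t$ light rows $R$ maximising $|\det O_R|$. By Cramer's rule, the entries of $OO_R^{-1}$ have modulus at most 1, so $\|O_R^{-1}\|\le\nu$. Throughout $\mathcal I$ we then have $B_{RR}\succeq(\frac12\nu^{-2}-\nu^{-3})I\succeq\mu I$. In particular, there are $q$ consecutive multiples $\omega_1,\dots,\omega_q$ of $\nu^{-11}$ in $[-W,W]$ with
$$H(\omega_j)_{RR}\succeq\mu^4I\qquad(j=1,\dots,q).\tag{8}$$

*Step 3: the cost of (8).* Fix $t$ light rows $R$ and such a sequence of grid points. There are $e^{O(\nu\ln\nu)}$ choices. Write $Y_R$ and $Y_-$ for the rows of $Y$ inside and outside $R$.

Condition on the rows of $G$ outside $R$. Using only these rows, choose an orthonormal $t$-frame $U_j$ in $\ker Y_-(\omega_j)$. At $\omega_j$, the Schur complement formula gives
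$$(H_{RR})^{-1}=I+Y_R(Y_-^*Y_-+\zeta^2)^{-1}Y_R^*\succeq\zeta^{-2}\,Y_RU_jU_j^*Y_R^*.$$
So (8) implies $\|Y(\omega_j)U_j\|\le\zeta/\mu^2\le\sqrt\zeta$. If also $\|X^Z\|\le\nu$, then $\mathbf U=[U_1\cdots U_q]$ satisfies (7). As $\mathbf U$ is fixed by the conditioning, we may assume that it does.

Take a row in $R$, and let $g$ list its entries of $G$ outside $Z$. Let $\mathbf U'$ consist of the matching rows of $\mathbf U$. The bounds on $Y(\omega_j)U_j$ give
$$\|g^\top\mathbf U'-z\|\le\sqrt{q\zeta}\tag{9}$$
for a vector $z$ fixed by the conditioning.

At most $\nu^{1-20\beta}$ rows of $\mathbf U$ were discarded. By interlacing, $\mathbf U'$ has at least $qt/2$ singular values of size at least $\mu$. Since $\operatorname{Re}(\mathbf U'\mathbf U'^*)\succeq\mathbf U'\mathbf U'^*/2$, the real-linear map $g\mapsto g^\top\mathbf U'$ has at least $qt/2$ singular values of size at least $\mu/\sqrt2$.

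Thus (9) confines at least $qt/2$ independent $\mathcal N(0,1/\nu)$ variables to intervals of length $2\sqrt{2q\zeta}/\mu$. Each confinement has probability at most $\zeta^{1/4}$. The $t$ rows are independent, so the total probability is at most
$$\zeta^{qt^2/8}\le\exp(-\nu^{2-3\beta}/32).$$
A union bound over $R$ and the grid points finishes the proof. ∎

### Proof of Proposition 4

For a real matrix $M$ with eigenvalues $z_j$, put
$$h_M(\omega)=\ln|\det(M-\mathrm i\omega)|-\nu\ln|\omega|=\tfrac12\sum_j\ln|1+z_j^2/\omega^2|.$$
We use the identity behind Bode's integral formula, $\int_{\mathbb R}\ln|1+z^2/\omega^2|\,d\omega=2\pi|\operatorname{Re}z|$. By scaling, the modulus of this integrand has integral $O(|z|^2/W)$ over $|\omega|>W$. Since $\sum_j|z_j|^2\le\|M\|_{HS}^2$,
$$\int_{-W}^Wh_M\,d\omega=\pi\sum_j|\operatorname{Re}z_j|+O(\|M\|_{HS}^2/W),\tag{10}$$
with an absolute implied constant. All integrals below are over $[-W,W]$.

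*The determinant is small.* Let $\kappa=\varepsilon/(4L)$, so that $c_1=\kappa\varepsilon/10$. The matrix $Y_0(\omega)=X_0-\mathrm i\omega D^{-1}$ is skew-Hermitian, so $\Phi_\kappa(Y_0)=\ln|\det(Y_0+\kappa I)|$. Hence
$$\Phi_\kappa(Y_0(\omega))-\Phi_0(Y(\omega))=h_{(X_0+\kappa I)D}(\omega)-h_{X^ZD}(\omega).$$
The matrix $(X_0+\kappa I)D$ is similar to one with Hermitian part $\kappa D$. Its eigenvalues therefore have positive real parts, which sum to $\kappa\operatorname{tr}D$. Fix $W\ge2L$ large in terms of $L$ and $\varepsilon$. On the event of the proposition, (10) gives
$$\int[\Phi_\kappa(Y_0)-\Phi_0(Y)]\,d\omega\ge\Big(\pi-\frac\pi{10}-\frac12\Big)\kappa\varepsilon\nu\ge2.3\,\kappa\varepsilon\nu.\tag{11}$$

*The regularised determinant is not small.* Put $\eta=\nu^{-10\beta}$. For $|\omega|\le2L$, apply Lemma 10 with parameter $\kappa$. For $|\omega|>2L$, apply it with parameter 0. In this range $s_1(Y_0)\ge|\omega|/2$, so $\Phi_0(Y_0)\ge\Phi_\kappa(Y_0)-2\nu\kappa^2/\omega^2$. Integrating, and using $4L\kappa^2=\kappa\varepsilon$,
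$$\mathbb E\int\Phi_\eta(Y_0+G)\,d\omega\ge\int\Phi_\kappa(Y_0)\,d\omega-\kappa\varepsilon\nu-o(\nu).$$
Lemma 10 also gives $\mathbb E\int\Psi_\eta(Y_0+G)\,d\omega=O(\nu^{1-5\beta})$.

Both integrals are $(2W\sqrt\nu/\eta)$-Lipschitz in $G$. By Gaussian concentration, both lie within $2W\nu^{1-10\beta}$ of their means, except with probability $4\exp(-\nu^{2-40\beta}/2)$. On the event of the proposition, replacing $Y_0+G$ by $Y$ changes each by at most $2W\nu^{1-10\beta}$.

Define
$$d(\omega)=\Phi_\eta(Y(\omega))-\Phi_0(Y(\omega))=\tfrac12\sum_j\ln(1+\eta^2/s_j^2)\ge0.$$
Outside the exceptional event, (11) now yields
$$\int d(\omega)\,d\omega\ge\kappa\varepsilon\nu,\qquad\int\Psi_\eta(Y(\omega))\,d\omega=O(\nu^{1-5\beta}).\tag{12}$$

*The gap comes from tiny singular values.* By the arithmetic–geometric mean inequality,
$$\Phi_\eta(Y)+\ln\det D=\tfrac12\ln\det(DY^*YD+\eta^2D^2)\le\tfrac\nu2\ln\big(1+\|YD\|_{HS}^2/\nu\big)=O(\nu).$$
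Therefore $d(\omega)\le O(\nu)+\sum_j\ln^+(1/|\lambda_j-\mathrm i\omega|)$, and $d$ has norm $O(\nu)$ in $L^2[-W,W]$.

Apply Cauchy–Schwarz to the first part of (12) and Markov's inequality to the second. We obtain a set of frequencies, of measure bounded below by a positive constant, on which
$$d(\omega)\ge\frac{\kappa\varepsilon\nu}{4W},\qquad\Psi_\eta(Y(\omega))\le\tfrac12\nu^{1-4\beta}.$$
At such a frequency, at most $\nu^{1-4\beta}$ singular values lie below $\eta$. Each of these contributes at most $\ln(1/s_j)$ to $d$. The others together contribute at most $\Psi_\eta=o(\nu)$. Since $\sum_{\ell\le\nu}\nu^{1-\beta}/\ell=o(\nu)$, some $\ell\le\nu^{1-4\beta}$ must satisfy
$$s_\ell(Y(\omega))\le\exp(-\nu^{1-\beta}/\ell).$$
By pigeonholing, one value of $\ell$ works on a set of measure at least $2/\nu$. Also $\|X^Z\|\le\|X\|_{HS}\le\nu$. By Lemma 11, the probability in the proposition is at most
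$$4e^{-\nu^{2-40\beta}/2}+\nu e^{-\nu^{2-4\beta}}\le e^{-\nu^{2-41\beta}}.\qquad∎$$

## D Instability of All Fixed Points

We prove Theorems 2 and 3 together. We may assume $\xi\le1/2$, and for Theorem 2 we take $\xi=1/2$. Put $\beta=\xi/50$, and fix $F$ with $|F|\le N^{2-\xi}$.

*Separating the randomness.* Complete each block of $V$ to an orthogonal matrix by adding the column $\mathbf 1/\sqrt n$. This change of basis preserves the payoff law. In the new basis, $J_F$ and $b_F$ involve disjoint Gaussian pairs, as do the different coordinates of $b_F$. So $b_F$ is independent of $J_F$ and has independent Gaussian coordinates. These vanish at isolated agents, and otherwise have variance at least $1/(nN)$. Let $\nu'$ be the number of coordinates belonging to non-isolated agents.

Put $\sigma^2=(1+\Gamma)(n-1)$. Let $X_0$ be skew-symmetric, with independent $\mathcal N(0,|\Gamma|/(\sigma^2N))$ entries above the diagonal. Let $X=X_0+G$, with $G$ independent of $X_0$. By comparing covariances, we can realise
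$$J_F=\sigma X^Z$$
for all $F$ at once, with $(X_0,G)$ independent of every $b_F$. Here $Z$ consists of the diagonal blocks and the blocks of $F$, so $|Z|=O(\nu^{2-50\beta})$.

Let $\mathcal G$ be the event that the conclusions of Lemmas 5 and 8 hold and that
$$\|X_0\|\le L',\qquad\|X\|_{HS}\le L'\sqrt\nu,\qquad\max_{ij}|X_{ij}|\le\frac{\ln\nu}{\sqrt\nu}.$$
For a suitable constant $L'$, this event holds whp. It does not depend on $F$, and it implies the norm conditions of Proposition 4.

Put $\varepsilon=\min\{1,\delta_0^2/(32L^2n)\}$. Take $c_1$ from Proposition 4 with parameters $L'$ and $\varepsilon$, and set
$$c=\min\{1,\ \delta_0/24,\ \sigma c_1/4\}.$$
Let $\mathcal E_F$ be the event that, for some $\tau\in(0,c]$, there is a QRE $x$ which is not unstable and has $\operatorname{tr}D(x)\ge2\varepsilon\nu$. We claim that
$$\mathbb P(\mathcal G\cap\mathcal E_F)\le\exp\big(O(\nu\ln\nu)-\nu^{2-41\beta}\big).\tag{13}$$

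*A net for equilibria and exploration rates.* Write joint strategies as $x=\mathbf 1/n+Vy$, and let $\phi(y)=\sum_{ki}x_{ki}\ln x_{ki}\in[-N\ln n,0]$. Define the proximal map
$$y(p,\tau)=\arg\min_y\big\{\tfrac12\|y-p\|^2+\tau\phi(y)\big\}.$$
The minimiser is interior, and is characterised by $p-y=\tau\nabla\phi(y)$. It is 1-Lipschitz in $p$. Adding the two strong convexity inequalities gives
$$\|y(p,\tau)-y(p,\tau')\|^2\le|\tau-\tau'|\,N\ln n.$$
A QRE satisfies $\tau\nabla\phi(y)=b_F+J_Fy$. It therefore equals $y(p,\tau)$ for $p=y+b_F+J_Fy$. This vector $p$ vanishes at isolated agents, and $\|p\|\le\nu^2$ on $\mathcal G$.

Let $\rho=\nu^{-3\nu}$. Take a $\rho$-net of the vectors $p$ with these two properties, of size at most $(3\nu^2/\rho)^{\nu'}$. For $\tau$, take the multiples of $\rho^2/(N\ln n)$ in $(0,1]$. There are $e^{O(\nu\ln\nu)}$ of them.

Suppose that $\mathcal G\cap\mathcal E_F$ occurs, and let $(p',\tau')$ be the nearest net point. Put $y'=y(p',\tau')$ and $D'=D(\mathbf 1/n+Vy')$. Then $\|y-y'\|\le2\rho$, so $\|D(x)-D'\|\le6\rho$ and $\operatorname{tr}D'\ge\varepsilon\nu$. Since $\|J_F\|\le\nu$,
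$$\|b_F-(p'-y'-J_Fy')\|\le3\nu\rho.\tag{14}$$

The eigenvalues of any two $\nu\times\nu$ matrices $M,M'$ can be matched to within
$$4(\|M\|+\|M'\|)^{1-1/\nu}\|M-M'\|^{1/\nu}$$
(Bhatia 1997, Theorem VIII.1.5). For $J_FD(x)$ and $J_FD'$ this distance is $o(1)$. So all eigenvalues of $J_FD'$ have real part at most $2c$. Moreover $\operatorname{tr}(J_FD')=0$, because the diagonal blocks of $J_F$ vanish. It follows that
$$\sum_j|\operatorname{Re}\lambda_j(X^ZD')|\le4c\nu/\sigma\le c_1\nu.\tag{15}$$

For a fixed net point, $D'$ is deterministic. Given $(X_0,G)$, event (14) has probability at most $(6\nu\rho\sqrt{nN})^{\nu'}$. Proposition 4, applied conditionally on $X_0$, bounds the probability of (15) together with the norm conditions. When we sum over the net, the factors $\rho^{\nu'}$ and $\rho^{-\nu'}$ cancel. This proves (13).

*Theorem 2.* There are at most $\exp(O(N^{3/2}\ln N))$ admissible sets $F$, whilst $2-41\beta=1.59$. By (13), whp $\mathcal G$ holds and no $\mathcal E_F$ occurs. On $\mathcal G$, the left side of (5) is at most $6|F|\sqrt{\ln N}\le\delta_0N^{3/2}/4$. By Lemma 9, every QRE has $\operatorname{tr}D(x)\ge2\varepsilon\nu$. Every QRE with $\tau\le c$ is therefore unstable.

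*Theorem 3.* Condition on $F$. The maximum over $a$ of the left side of (5) is a maximum of at most $(2n^2)^N$ centred Gaussians, each of variance at most $4|F|$. It is whp $O(\sqrt{N|F|})=o(N^{3/2})$. Lemma 9 and (13) again show that every QRE with $\tau\le c$ is unstable.

*Non-convergence.* We follow the argument of Panageas and Piliouras (2017). The vector field (2) is smooth and globally Lipschitz, so its time-one map is a diffeomorphism. Its forward trajectories are bounded. Hence, if $x(t)$ converges, then $w(t)$ converges to a rest point.

By the centre-stable manifold theorem (Shub 1987, Theorem III.7), each unstable rest point has an open neighbourhood in which the forward orbits that never leave lie on a $C^1$ submanifold of positive codimension. The set of rest points is compact, so finitely many such neighbourhoods cover it. Every initial condition with a convergent trajectory therefore lies in one of countably many diffeomorphic preimages of these submanifolds. Their union has measure zero. ∎
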